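# Vector Quantile Regression: Identification of the Reference Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector quantile regression (VQR) of Carlier, Chernozhukov and Galichon writes an outcome $Y\in\mathbb R^d$ as $Y=\beta(U)^\top X$. The rank $U$ is independent of $X$ and follows a *reference distribution* selected by the analyst. For scalar $Y$ this selection is a normalization. We show that for vector $Y$ the reference is, as a rule, an *identified parameter*. Suppose there are $q$ nonconstant regressors and some design point is interior to the convex hull of the design. If $d\ge3$, or if $d=2$ and $q\ge2$, a generic smooth VQR model is linear for exactly one reference, up to translation and dilation. The statement is false for all other $(d,q)$. Without smoothness or genericity, a model with $d\ge2$ is either a location model with one scalar scale, or is linear only for a nowhere dense set of references. The proofs rest on a correspondence between references and convex entropies of a system of conservation laws. A linear program recovers the reference consistently.

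## 1. Introduction

Linear quantile regression for a scalar outcome can be read as a model with one latent variable:
$$Y=\beta(U)^\top X,\qquad U\mid X\sim F_U, \tag{1.1}$$
where $u\mapsto\beta(u)^\top X$ is increasing. Taking $F_U$ uniform costs nothing. An increasing change of variable turns $U$ into a rank with any other continuous law, and (1.1) remains true.

Carlier, Chernozhukov and Galichon [3] extend (1.1) to $Y\in\mathbb R^d$ by requiring $u\mapsto\beta(u)^\top X$ to be the gradient of a convex function. They leave the reference $F_U$ to the analyst, suggesting the uniform law on a cube, the standard normal law, or the uniform law on a ball. Each choice defines a conditional vector quantile function (CVQF). The regression model, however, asserts that this function is *linear* in $X$. This raises the question studied here:

*If VQR is correctly specified for one reference distribution, for which others is it correctly specified?*

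Our principal result is that generically there are none, apart from translates and dilates of $F_U$. With $q$ nonconstant regressors, and under a condition on the design, this holds exactly when
$$q\,d(d-1)/2\ \ge\ 2. \tag{1.2}$$
Linearity then determines the whole law of the latent vector, including the dependence among its coordinates. The assumption that these coordinates are independent and uniform becomes a restriction on the data. In particular, a generic correctly specified model becomes misspecified when a single outcome is measured in different units.

The argument has two parts. First, all linear representations of the same conditional laws have the same random coefficients. A second rank must therefore be a fixed function $S(U)$ of the first. Second, $S$ solves a *linear* system of differential equations, whose number is the left side of (1.2). These are the equations for an entropy of a system of conservation laws. From this point of view, scalar quantile regression is free of its reference because every convex function is an entropy of a scalar conservation law.

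The closest earlier result is due to Galichon and Henry [10]. They show that for $d\ge2$ two references define the same notion of comonotonicity only if they differ by location and scale. Their hypothesis concerns all comonotone vectors at once. Here only the conditional laws of a single model are given, and the answer depends on $(d,q)$. Section 2.4 discusses further connections.

### 1.1. Plan of the paper

Section 2 describes all references for which a given model is linear. Section 3 establishes identification and the sharpness of (1.2). Section 4 gives the linear program. The proofs are in the Appendix.

## 2. Admissible Reference Distributions

### 2.1. The Model

Write $X=x(Z)$, where $x(z)=(1,z^\top)^\top$ and $Z\in\mathbb R^q$, $q\ge1$, has support $\mathcal Z$. We use the following conditions from [3].

- **(N)** $F_U$ has a density and a convex support $\mathcal U$, with interior $\mathcal U^\circ$.
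- **(L)** $Y=\nabla\Phi_Z(U)$, with $U\sim F_U$ independent of $Z$. Here $\Phi_z=B_0+\sum_{k=1}^qz_kB_k$, the map $B=(B_0,\dots,B_q)$ is $C^1$, and $\Phi_z$ is strictly convex for every $z\in\mathcal Z$.
- **(M)** $\mathrm E\|Y\|^2+\mathrm E\|U\|^2<\infty$.
- **(C)** For every $z\in\mathcal Z$, the law $P_z$ of $Y_z:=\nabla\Phi_z(U)$ has a density.

Thus (1.1) holds with $\beta=DB$, and $P_z$ is the law of $Y$ given $Z=z$. A saturated model is linear for every reference, so a condition on the design is also needed.

- **(D)** Some point of $\mathcal Z$ lies in the interior of the convex hull of $\mathcal Z$.

For $q=1$, this says that $Z$ takes at least three values. We shift $Z$ so that the point in (D) is $z^0=0$. We then fix $z^1,\dots,z^m\in\mathcal Z$ that affinely span $\mathbb R^q$, and weights $\alpha_k>0$, such that
$$\sum_{k=1}^m\alpha_k=1,\qquad \sum_{k=1}^m\alpha_kz^k=0. \tag{2.1}$$
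These five conditions are in force throughout.

An absolutely continuous law $\nu$ on $\mathbb R^d$ is **admissible** if the CVQF with reference $\nu$ is linear. Precisely, we require a Borel matrix-valued map $\tilde\beta$ with the following property for almost every value $z$ of $Z$: the map $v\mapsto\tilde\beta(v)^\top x(z)$ is $\nu$-a.e. the gradient of a convex function and sends $\nu$ to $P_z$. No smoothness, moment or support condition is placed on $\nu$.

A **homothety** is a map $u\mapsto a+cu$ with $c\in\mathbb R$. The law of $a+cU$ is admissible whenever $c>0$. We call the reference **identified** if no other law is admissible.

### 2.2. The Cone of Ranks

Let $\mathcal C$ be the set of Borel maps $S:\mathcal U\to\mathbb R^d$, taken modulo $F_U$-null sets, such that for every $z\in\mathcal Z$,
$$S(U)=\nabla\eta_z(Y_z)\quad\text{a.s., for some convex }\eta_z:\mathbb R^d\to\mathbb R\cup\{+\infty\}.$$
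This is a convex cone containing the identity.

**Theorem 2.1 (Uniqueness of the Random Coefficients).**

*(i) If a random matrix $\Gamma$ satisfies $\Gamma^\top x(z)\sim P_z$ for almost every value $z$ of $Z$, then $\Gamma$ has the law of $\beta(U)$.*

*(ii) An absolutely continuous law $\nu$ is admissible if and only if it is the law of $S(U)$ for some $S\in\mathcal C$. The map $S$ is then unique, and $\tilde\beta(S(U))=\beta(U)$ a.s.*

A change of reference that preserves linearity can thus only relabel the regression planes $z\mapsto\beta(u)^\top x(z)$. The next theorem determines when every reference can be reached in this way.

**Theorem 2.2 (When the Reference Is a Normalization).** *Let $d\ge2$. Exactly one of the following holds.*

*(a) $Y=a(Z)+s(Z)\varepsilon$, where $a$ is affine, $s$ is scalar, affine and positive on $\mathcal Z$, and $\varepsilon$ is independent of $Z$. Every absolutely continuous law is admissible.*

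*(b) The admissible laws are nowhere dense for the topology of weak convergence.*

**Example 2.1 (Independent Outcomes).** Suppose the coordinates of $Y$ are conditionally independent and each follows a scalar linear quantile regression. Every absolutely continuous product law is then admissible. So case (b) does not by itself imply identification.

### 2.3. Ranks as Entropy Variables

To describe $\mathcal C$ by differential equations, we add a smoothness condition, which implies (C).

- **(S)** $B$ is $C^\infty$ on $\mathcal U^\circ$, and $D^2\Phi_z$ is positive definite there for every $z\in\mathcal Z$.

When $\mathcal U$ and $\mathcal Z$ are compact, let $\mathcal B$ be the set of maps $B$ that extend smoothly to $\mathbb R^d$ and have $D^2\Phi_z(u)>0$ on $\mathcal U\times\mathcal Z$. We give $\mathcal B$ the $C^\infty(\mathcal U)$ topology. Any statement about $\mathcal B$ includes this compactness assumption.

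**Theorem 2.3 (The Equations for a Second Rank).**

*(i) Under (S), every $S\in\mathcal C$ has a locally bounded version on $\mathcal U^\circ$ such that, in the sense of distributions,*
$$D^2B_k\,DS\ \text{ is a symmetric matrix},\qquad k=0,\dots,q. \tag{2.2}$$

*(ii) Let $B\in\mathcal B$, and let $R$ be smooth near $\mathcal U$ and solve (2.2). For all small $|t|$, the map $\mathrm{id}+tR$ belongs to $\mathcal C$, and the law of $U+tR(U)$ is admissible.*

**Remark 2.1 (Godunov's Form).** Put $y=\nabla B_0(u)$ and $F_k(y)=\nabla B_k(u)$, so that $F_k$ gives the $k$th slope as a function of the intercept. The conservation laws
$$\partial_ty+\sum_k\partial_{\xi_k}F_k(y)=0$$
are then in the form introduced by Godunov [11], with the rank $u$ as entropy variable. The case $k=0$ of (2.2) says that $S=\nabla\eta\circ\nabla B_0$ for some $\eta$. The other cases say that every $D^2\eta\,DF_k$ is symmetric. These $qd(d-1)/2$ equations define an entropy in the sense of Friedrichs and Lax [9].

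### 2.4. Overview of Related Results

Later work on VQR treats misspecification [4], dual attainment [5], entropic regularization [14] and nonlinear specifications [20]. It takes the reference as given.

The vectors $Y_z$ are comonotone in the sense of Ekeland, Galichon and Henry [8]. The proof of Theorem 2.1(i) uses their idea that maximal correlation is additive on such vectors. Its scalar antecedent is the characterization of comonotonicity by the law of a sum [6]. Without monotonicity, the joint law of random coefficients across equations with common regressors is generally not identified [17]. The special role of shifts and scalings in Theorem 2.2(a) is familiar from [10] and from linearized optimal transport [15].

The entropy equations are classically known to be overdetermined under (1.2), and Lax [16] constructed large families of entropies for $(d,q)=(2,1)$. Counting equations does not settle our question. Our systems already have one convex entropy, and a second one need not be smooth. In the proof we use the eigenframe equations of Jenssen and Kogan [13]. From them we derive an obstruction of order five to a second rank, and we then exclude singular ranks.

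## 3. Identification of the Reference Distribution

### 3.1. Generic Identification

Assume (S). Call $u\in\mathcal U^\circ$ **rigid** if it has a neighborhood on which every locally bounded solution of (2.2) agrees a.e. with a homothety.

- **(R)** The rigid points contain an open, dense and connected subset of $\mathcal U^\circ$.

**Theorem 3.1 (A Criterion for Identification).** *Let $d\ge2$ and assume (S).*

*(i) Under (R), every element of $\mathcal C$ is a homothety, and the reference is identified.*

*(ii) A point $u$ is rigid if the matrices $D^2B_0(u)^{-1}D^2B_k(u)$, $1\le k\le q$, have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. For $d=2\le q$, this holds if $D^2B_0(u)$, $D^2B_1(u)$ and $D^2B_2(u)$ are linearly independent.*

**Example 3.1 (Conditional Normal Model).** Consider the following linear case of Example 2.1 in [3], with $d=q=2$:
$$Y=a(Z)+(A_0+Z_1A_1+Z_2A_2)U,\qquad U\sim N(0,I_2).$$
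Here $a$ is affine, the $A_k$ are symmetric, and the matrix in parentheses is positive definite on $\mathcal Z$. If the $A_k$ are linearly independent, the only admissible references are the laws $N(b,c^2I_2)$. VQR with a uniform reference on the square or the disc is misspecified.

With one regressor, part (ii) never applies, because $(D^2B_0)^{-1}D^2B_1$ is diagonalizable. Identification must then come from higher derivatives. The following theorem is our main result.

**Theorem 3.2 (Generic Identification).** *Suppose that $d\ge3$, or that $d=2$ and $q\ge2$.*

*(i) Let $B$ and a scalar function $w>0$ be smooth on $\mathcal U^\circ$. For Lebesgue-almost every $\mathbb R^{q+1}$-valued polynomial $\pi$ of degree at most six, if $B+w\pi$ satisfies (S), then it satisfies (R).*

*(ii) If $\mathcal U$ and $\mathcal Z$ are compact, then (R) holds, and the reference is identified, on an open and dense subset of $\mathcal B$.*

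Part (ii) covers the cube and the ball. The weight in part (i) allows perturbations that preserve convexity on an unbounded support.

**Corollary 3.1 (Units of Measurement).** *Suppose the reference is identified. Let $A$ be a positive diagonal matrix that is not a multiple of the identity. Then the VQR of $AY$ on $X$ with reference $F_U$ is misspecified.*

**Remark 3.1 (Other Designs).** A reference that makes the CVQF linear on $\mathcal Z$ does so on each subset of $\mathcal Z$. The theorems can therefore be applied to any subset that satisfies (D) within its affine hull. For $d\ge3$, three collinear design points suffice for generic identification. Designs consisting only of extreme points, such as $\{(t,t^2)\}$, are not covered.

### 3.2. Two Outcomes and One Regressor

For $d=1$ every absolutely continuous reference is admissible. The only other case excluded by (1.2) is $(d,q)=(2,1)$.

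**Theorem 3.3 (Failure of Identification).** *Let $d=2$, $q=1$ and $B\in\mathcal B$. Suppose $D^2B_1$ is nowhere on $\mathcal U$ a multiple of $D^2B_0$. Then the smooth solutions $R$ of (2.2) on $\mathcal U$ form an infinite-dimensional space, and the reference is not identified. If $\mathcal U$ is a disc, the laws of $U+tR(U)$ with $|t|$ small again give models satisfying (N), (L) and (S).*

The hypothesis is open in $\mathcal B$. It holds for $B_0=\|u\|^2/2$ and $B_1=\epsilon u_1u_2$ with small $\epsilon>0$. Hence identification is generic **if and only if** (1.2) holds. We do not decide which of the remaining models with $(d,q)=(2,1)$ are identified.

## 4. A Linear Program for the Reference Distribution

Let $\hat P_0,\dots,\hat P_m$ be finitely supported estimates of $P_{z^0},\dots,P_{z^m}$, for instance empirical distributions at these design points. List all their atoms. Atom $i$ belongs to $\hat P_{k(i)}$ and has location $y_i$ and mass $p_i$.

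Put $\alpha_0=-1$. We treat the ranks $u_i\in\mathbb R^d$ as unknowns, together with $\psi_i\in\mathbb R$ and $b_i\in\mathbb R^q$, and solve
$$
\begin{aligned}
\min\ &\sum_i\alpha_{k(i)}\,p_i\,\psi_i\quad\text{subject to}\\
&\psi_j\ge\psi_i+u_i^\top(y_j-y_i)-b_i^\top(z^{k(j)}-z^{k(i)})\quad\text{for all }i,j,\\
&\sum_{k(i)=0}p_iu_i=0,\qquad\sum_{k(i)=0}p_iu_i^\top y_i=1,\qquad\|(u_i,b_i)\|_\infty\le L .
\end{aligned}\tag{4.1}
$$
The program seeks a jointly convex function of $(z,y)$ whose conditional mean is as close as possible to affine in $z$. The two equalities fix the location and scale of the ranks. No reference distribution is supplied.

**Theorem 4.1 (Consistency).** *Let $B\in\mathcal B$ satisfy (R). Suppose that each $\hat P_k$ is supported in a fixed ball and converges weakly to $P_{z^k}$. For every sufficiently large fixed $L$, program (4.1) eventually has a solution. For any choice of solutions,*
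$$\sum_{k(i)=0}p_i\,\delta_{(y_i,u_i)}\ \longrightarrow\ \mathrm{Law}(Y_0,U^*)\quad\text{weakly},\qquad U^*=\frac{U-\mathrm EU}{\mathrm E[(U-\mathrm EU)^\top Y_0]}.$$

For independent samples at the design points, the hypothesis on $\hat P_k$ holds almost surely. The program then recovers both the reference and the ranks.

## Appendix A. Proofs for Section 2

We use three published facts.

- **(F1)** A subset of $\mathbb R^d\times\mathbb R^d$ is cyclically monotone if and only if it lies in the graph of the subdifferential of a closed proper convex function [19, §24].
- **(F2)** If $P$ is absolutely continuous and $\nu$ is any law, exactly one coupling of $P$ and $\nu$ has cyclically monotone support. It is induced by the gradient of a convex function. Cyclical monotonicity of supports is preserved under weak limits [18].
- **(F3)** Let finite convex functions $f_n$ converge pointwise to $f$ on an open convex set, let $y_n\to y$ in that set, and let $f$ be differentiable at $y$. Then all subgradients of $f_n$ at $y_n$ converge to $\nabla f(y)$ [19, §24]. In particular, $\nabla f$ is continuous on the set where it exists.

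For $z\in\mathcal Z$, the map $\nabla\Phi_z$ is continuous and injective on $\mathcal U^\circ$. By invariance of domain, it is a homeomorphism onto a connected open set $\Omega_z$. Also, $U\in\mathcal U^\circ$ a.s.

### A.1. Proof of Theorem 2.1

(i) By (M), $\mathrm E\|Y_z\|^2<\infty$ for almost every value $z$ of $Z$. These values affinely span $\mathbb R^q$, so $\mathrm E\|\beta(U)\|^2<\infty$. Define
$$\psi(z,y)=\sup_{u\in\mathcal U^\circ}\{u^\top y-\Phi_z(u)\}. \tag{A.1}$$
For $z\in\mathcal Z$ we have $\psi(z,Y_z)=U^\top Y_z-\Phi_z(U)$, which is affine in $z$. It is integrable, because $\Phi_z(U)$ lies between an affine function of $U$ and $\Phi_z(\bar u)+Y_z^\top(U-\bar u)$ for any fixed $\bar u\in\mathcal U^\circ$. By (2.1),
$$\sum_{k=1}^m\alpha_k\int\psi(z^k,\cdot)\,dP_{z^k}=\int\psi(0,\cdot)\,dP_0. \tag{A.2}$$

Let $Y'_z=\Gamma^\top x(z)$. By weak continuity in $z$, we have $Y'_z\sim P_z$ for every $z\in\mathcal Z$. Put $U'=(\nabla B_0)^{-1}(Y_0')$, so that $U'\sim F_U$, and put
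$$e_k=\psi(z^k,Y'_{z^k})+\Phi_{z^k}(U')-U'^\top Y'_{z^k}\ \ge0 .$$
The last two terms are affine in $z^k$. Hence
$$\sum_{k=1}^m\alpha_ke_k=\sum_{k=1}^m\alpha_k\psi(z^k,Y'_{z^k})-\psi(0,Y_0').$$
The right side has mean zero by (A.2), so every $e_k$ vanishes a.s. Thus $U'$ attains the supremum defining $\psi(z^k,Y'_{z^k})$. The first-order condition gives $Y'_{z^k}=\nabla\Phi_{z^k}(U')$. Since the vectors $x(z^k)$ span $\mathbb R^{q+1}$, we conclude that $\Gamma=\beta(U')$ a.s.

(ii) Let $\nu$ be admissible and $V\sim\nu$. Applying the proof of (i) to $\Gamma=\tilde\beta(V)$ gives $\tilde\beta(V)=\beta(U')$ with $U'\sim F_U$.

Choose a countable dense subset of $\mathcal Z$ on which the property defining admissibility holds. There is one set $G$ of full $\nu$-measure such that $\{(v,\tilde\beta(v)^\top x(z)):v\in G\}$ is cyclically monotone for all $z$ in this subset. By continuity, the same is true for all $z\in\mathcal Z$. By (F1) and (C), for each $z\in\mathcal Z$ there is a convex $\eta_z$ with
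$$V=\nabla\eta_z(\nabla\Phi_z(U'))\quad\text{a.s.}$$
So $S=\nabla\eta_0\circ\nabla B_0$ belongs to $\mathcal C$, and $V=S(U')$. The map $S$ is unique by (F2), since $\nabla\eta_0$ sends $P_0$ to $\nu$.

Conversely, let $S\in\mathcal C$ and let $S(U)$ have an absolutely continuous law $\nu$. The Legendre transform $\eta_z^*$ is differentiable at $S(U)$ a.s., and $Y_z=\nabla\eta_z^*(S(U))$. Put $\tilde\beta=\beta\circ(\nabla B_0)^{-1}\circ\nabla\eta_0^*$. Then $\tilde\beta(S(U))=\beta(U)$, so $\tilde\beta^\top x(z)=\nabla\eta_z^*$ holds $\nu$-a.e. This map sends $\nu$ to $P_z$. ∎

### A.2. Proof of Theorem 2.2

If $Y$ has the form in (a), its CVQF for a reference $\nu$ is $a(z)+s(z)Q(v)$, where $Q$ is the vector quantile function of $\varepsilon$. So every absolutely continuous $\nu$ is admissible.

Now suppose (b) fails. Then the admissible laws are dense in a nonempty weakly open set $\mathcal O$ of probability laws. Fix $z\in\mathcal Z$ and let $T_z=\nabla\Phi_z\circ(\nabla B_0)^{-1}$, a continuous injective map on $\Omega_0$.

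We first claim that if $\eta$ is convex and the law $\nu$ of $\nabla\eta(Y_0)$ lies in $\mathcal O$, then $(\nabla\eta(Y_0),T_z(Y_0))$ has cyclically monotone support. Take $S_n\in\mathcal C$ with $S_n(U)\to\nu$ in law. The triples $(S_n(U),Y_0,Y_z)$ are tight. In any limit $(V,Y_0,Y_z)$, both $(V,Y_0)$ and $(V,Y_z)$ have cyclically monotone support, and $V\sim\nu$. By (F2), $V=\nabla\eta(Y_0)$, which proves the claim.

Choose a compactly supported law in $\mathcal O$. It is the law of $\nabla\eta(Y_0)$ for a convex $\eta$. We may take $\eta$ finite on $\mathbb R^d$, by restricting the supremum in $\eta^{**}$ to the support of that law.

Fix $\bar y\in\Omega_0$, and let $\ell$ be an affine function supporting $\eta$ at $\bar y$. Put $\eta^\delta=\max(\eta,\ell+\delta)$. By (F3) and (C), the law of $\nabla\eta^\delta(Y_0)$ lies in $\mathcal O$ for some $\delta>0$. The function $\eta^\delta$ is affine on a ball $N\subset\Omega_0$ centered at $\bar y$.

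For any $e\in\mathbb R^d$ and all small $t>0$, the claim applies to $\eta^\delta(y)+t(e^\top y)^2/2$. Since $N$ lies in the support of $P_0$, monotonicity gives
$$e^\top(y-y')\;e^\top(T_zy-T_zy')\ge0\qquad\text{for all }y,y'\in N,\ e\in\mathbb R^d .$$
Thus $T_zy-T_zy'$ is a nonnegative multiple of $y-y'$. The three multiples along the sides of a nondegenerate triangle are equal, by linear independence. Since $d\ge2$, the multiple is constant on $N$.

So $T_z$ is locally a homothety. As $\Omega_0$ is connected and $T_z$ is injective, $T_zy=a(z)+s(z)y$ on $\Omega_0$, with $s(z)>0$. The functions $a$ and $s$ are affine because $T_z$ is affine in $z$. This gives (a) with $\varepsilon=Y_0$. ∎

### A.3. Proof of Theorem 2.3

(i) The domain of $\eta_z$ is convex and contains a dense subset of $\Omega_z$. Hence $\eta_z$ is finite and locally Lipschitz on $\Omega_z$. By (S), the map $S_z=\nabla\eta_z\circ\nabla\Phi_z$ is defined Lebesgue-a.e. on $\mathcal U^\circ$. By (F3), it is continuous on its domain. The maps $S_z$ and $S_0$ agree on a set of full $F_U$-measure, which is dense, so they agree wherever both are defined. We take $S_0$ as the version of $S$.

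The locally Lipschitz function $\eta_z\circ\nabla\Phi_z$ has gradient $D^2\Phi_z\,S$. Its distributional Hessian is
$$D^3\Phi_z(S,\cdot,\cdot)+D^2\Phi_z\,DS .$$
The Hessian and its first term are symmetric, so the second term is symmetric too. Since $\mathcal Z$ affinely spans $\mathbb R^q$, (2.2) follows.

(ii) Let $S=\mathrm{id}+tR$. By the same computation and the convexity of $\mathcal U$, there is a function $g_z$ with $\nabla g_z=D^2\Phi_z\,S$. For $u,v\in\mathcal U$ and $u_s=v+s(u-v)$,
$$
\begin{aligned}
&g_z(u)-g_z(v)-S(v)^\top\big(\nabla\Phi_z(u)-\nabla\Phi_z(v)\big)\\
&\qquad=\int_0^1\big(S(u_s)-S(v)\big)^\top D^2\Phi_z(u_s)(u-v)\,ds\ \ge\ (c-C|t|)\|u-v\|^2 .
\end{aligned}
$$
The constants $c,C>0$ do not depend on $z\in\mathcal Z$. For $|t|<c/C$, the convex function
$$\eta_z(y)=\max_{v\in\mathcal U}\{g_z(v)+S(v)^\top(y-\nabla\Phi_z(v))\}$$
therefore has $S(u)$ as a subgradient at $\nabla\Phi_z(u)$. By (C), $S\in\mathcal C$. For small $|t|$ the map $S$ is bi-Lipschitz, so $S(U)$ has a density and Theorem 2.1 applies. ∎

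## Appendix B. Proofs for Section 3

Write $H=D^2B_0$ and $K=D^2B_1$. Derivatives of $S$ are distributions, and we multiply them only by smooth functions.

If $DS=\sigma I$ on a ball and $d\ge2$, then $S$ is a homothety there. Indeed, for each $j$ and any $i\ne j$,
$$\frac{\partial\sigma}{\partial u_j}=\frac{\partial}{\partial u_i}\frac{\partial S_i}{\partial u_j}=0 .$$

### B.1. Proofs of Theorem 3.1 and Corollary 3.1

(i) Take $S\in\mathcal C$, in the version of Section A.3. By connectedness, it equals a single homothety $a+cu$ a.e. on the open dense set in (R). As $S$ is continuous on its domain, the equality holds on that whole domain. Monotonicity gives $c\ge0$, and $c>0$ if $S(U)$ has a density. Theorem 2.1 now gives identification.

(ii) Suppose a matrix $M$ makes every $D^2B_k(u)M$ symmetric. Then $M$ is self-adjoint for the inner product given by $H$, so it has a real eigenvalue. Moreover,
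$$D^2B_k\,M=M^\top D^2B_k=HMH^{-1}D^2B_k,$$
so $M$ commutes with each $H^{-1}D^2B_k$. Its eigenspaces are therefore common invariant subspaces, and $M$ is scalar.

It follows that the linear map $M\mapsto(D^2B_kM-M^\top D^2B_k)_{k=0}^q$ is injective on traceless matrices at $u$. On these matrices it has a left inverse that is smooth near $u$. By (2.2), the traceless part of $DS$ vanishes near $u$, so $u$ is rigid.

If $d=2$, three independent Hessians span all symmetric matrices. This leaves no common invariant line.

For the corollary, let $Q(\cdot,z)$ be the CVQF of $AY$ with reference $F_U$. The map $v\mapsto A^{-1}Q(A^{-1}v,z)$ is the gradient of a convex function and sends the law of $AU$ to $P_z$. If $Q$ were linear, $AU$ would have the law of some $a+cU$ with $c>0$. Comparing the variances of the coordinates would give $A=cI$. ∎

### B.2. Proof of Theorem 3.2

Let $J$ be the Euclidean space whose coordinates stand for the partial derivatives of $B$ of orders two to six. Write $jB(u)\in J$ for their values at $u$. Let $J_+$ be the open subset where $H>0$.

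We use the following facts from [1]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Every semialgebraic set has a finite Whitney stratification.

**Lemma B.1.** *There is a nonzero polynomial $\Delta$ in the coordinates of order at most five such that, under (S), $u$ is rigid whenever $\Delta(jB(u))\ne0$.*

*Proof.* If $d=2$ and $q\ge2$, take the determinant of $D^2B_0,D^2B_1,D^2B_2$ in the three-dimensional space of symmetric matrices, and apply Theorem 3.1(ii). From now on let $d\ge3$. We use only $B_0$ and $B_1$.

*Step 1: the eigenframe.* Work near a point where $H^{-1}K$ has simple eigenvalues $\lambda_1<\dots<\lambda_d$. Choose smooth vector fields $r_i$ with
$$Kr_i=\lambda_iHr_i,\qquad r_i^\top Hr_j=\delta_{ij}.$$
By (2.2), the matrices with entries $M_{ji}=r_j^\top H\,DS\,r_i$ and $\lambda_jM_{ji}$ are both symmetric. Hence $M$ is diagonal, and
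$$DS\,r_i=\sigma_ir_i$$
for some distributions $\sigma_i$. It suffices to show that these are all equal.

Let $\partial_j$ denote differentiation along $r_j$, and write $\partial_jr_i=\sum_kc_{ji}^kr_k$. Differentiating the equations of the frame gives
$$c_{ji}^k=\frac{(D^3B_1-\lambda_iD^3B_0)(r_i,r_j,r_k)}{\lambda_i-\lambda_k}\qquad(k\ne i), \tag{B.1}$$
$$c_{ji}^i=-\tfrac12D^3B_0(r_i,r_i,r_j),\qquad\partial_j\lambda_i=(D^3B_1-\lambda_iD^3B_0)(r_i,r_i,r_j).$$
Now expand the identity $\partial_j\partial_iS-\partial_i\partial_jS=DS(\partial_jr_i-\partial_ir_j)$ in the frame. This gives the equations of [13]:
$$\partial_j\sigma_i=c_{ij}^i(\sigma_j-\sigma_i)\qquad(i\ne j), \tag{B.2}$$
$$c_{ji}^k(\sigma_i-\sigma_k)=c_{ij}^k(\sigma_j-\sigma_k)\qquad(i,j,k\text{ distinct}). \tag{B.3}$$

*Step 2: reduction to one unknown.* For $k\ge3$ put $h_k=D^3B_0(r_1,r_2,r_k)$ and $\kappa_k=D^3B_1(r_1,r_2,r_k)$. Assume that
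$$\kappa_k\ne\lambda_ih_k\qquad\text{for all }k\ge3\text{ and all }i. \tag{B.4}$$
We write $O_l$ for any fixed rational expression in the $\lambda_i$, the $r_i$ and the derivatives of $B$ of orders $2,\dots,l$ whose denominator is nonzero under these assumptions. By Step 1, $\partial_jO_l=O_{l+1}$ for $l\ge2$.

By (B.1) and (B.4), $c_{12}^k$ and $c_{21}^k$ are nonzero for $k\ge3$. So is
$$c_{12}^k-c_{21}^k=\frac{(\lambda_1-\lambda_2)(\kappa_k-\lambda_kh_k)}{(\lambda_1-\lambda_k)(\lambda_2-\lambda_k)} .$$
Put $\gamma=\sigma_1-\sigma_2$ and $\tau_k=c_{12}^k/(c_{12}^k-c_{21}^k)$, so that $\tau_k\notin\{0,1\}$. Equation (B.3) gives
$$\sigma_1-\sigma_k=\tau_k\gamma,\qquad\sigma_2-\sigma_k=(\tau_k-1)\gamma .$$
Every difference $\sigma_i-\sigma_l$ thus has the form $O_3\gamma$. By (B.2),
$$\partial_j(\sigma_i-\sigma_l)=O_3\gamma\qquad\text{whenever }j\notin\{i,l\}.$$
Apply this with $(i,l)=(2,3)$ for $j=1$, with $(i,l)=(1,3)$ for $j=2$, and with $(i,l)=(1,2)$ for $j\ge3$. We obtain $\partial_j\gamma=\omega_j\gamma$ for every $j$, where
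$$\omega_1=-\partial_1\log|\tau_3-1|+O_3,\qquad\omega_2=-\partial_2\log|\tau_3|+O_3,\qquad\omega_j=O_3\quad(j\ge3).$$

*Step 3: the obstruction.* Apply the identity $\partial_1\partial_2-\partial_2\partial_1=\sum_k(c_{12}^k-c_{21}^k)\partial_k$ to $\gamma$. It gives $\Theta\gamma=0$, where
$$\Theta=\partial_1\omega_2-\partial_2\omega_1-\sum_k(c_{12}^k-c_{21}^k)\omega_k=\partial_1\partial_2\log\Big|\frac{\tau_3-1}{\tau_3}\Big|+O_4 .$$
By (B.1),
$$\frac{\tau_3-1}{\tau_3}=\frac{c_{21}^3}{c_{12}^3}=\frac{\lambda_2-\lambda_3}{\lambda_1-\lambda_3}\cdot\frac{\kappa_3-\lambda_1h_3}{\kappa_3-\lambda_2h_3}.$$
Collecting the derivatives of order five, we find
$$\Theta=\frac{(\lambda_1-\lambda_2)\,(h_3D^5B_1-\kappa_3D^5B_0)(r_1,r_1,r_2,r_2,r_3)}{(\kappa_3-\lambda_1h_3)(\kappa_3-\lambda_2h_3)}+O_4 . \tag{B.5}$$
If $\Theta\ne0$ at a point, then $\gamma=0$ nearby. All the $\sigma_i$ then coincide, and the point is rigid.

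*Step 4: the polynomial.* Let $G\subset J_+$ be the set where the eigenvalues are simple and, for some choice of frame, (B.4) holds and $\Theta\ne0$. It is a projection of a semialgebraic set, hence semialgebraic.

The set $G$ is dense in $J_+$. First perturb the second derivatives to separate the eigenvalues. Then perturb the third derivatives to obtain (B.4). Now $(h_3,\kappa_3)\ne(0,0)$, so (B.5) is a nonconstant affine function of the fifth derivatives. A last perturbation makes it nonzero.

Thus $J_+\setminus G$ is semialgebraic with empty interior. Let $\Delta$ be a nonzero polynomial vanishing on it. ∎

The zeros of $\Delta(jB(u))$ may separate $\mathcal U^\circ$, and a second rank could jump across them. The next lemma excludes such jumps.

**Lemma B.2.** *There is a semialgebraic set $W$, closed in $J_+$ and of codimension at least two, such that, under (S), $u$ is rigid whenever $jB(u)\notin W$.*

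*Proof.* We may assume that $\Delta$ has no repeated factor. By the chain rule, the gradient of $u\mapsto\Delta(jB(u))$ equals $n(jB(u))$ for a polynomial map $n:J\to\mathbb R^d$. Let $W\subset J_+$ be the set where
$$\Delta=0\qquad\text{and}\qquad n,\ KH^{-1}n\ \text{ are linearly dependent}.$$

*Rigidity.* Let $jB(u)\notin W$. By Lemma B.1, we may assume $\Delta(jB(u))=0$. Since $n\ne0$, the zero set near $u$ is a smooth hypersurface $\Sigma$ with normal $n$. It divides a small neighborhood into two connected sets of rigid points. We take this neighborhood so small that $n$ and $KH^{-1}n$ remain independent on it.

A locally bounded solution $S$ of (2.2) is a homothety on each side. Let $v$ be the difference of these two homotheties. The singular part of $DS$ is $\pm vn^\top/\|n\|$ times surface measure on $\Sigma$. By (2.2), both $Hv$ and $Kv$ are multiples of $n$ on $\Sigma$. So $v=tH^{-1}n$, with $tKH^{-1}n$ a multiple of $n$, and this forces $t=0$. The two homotheties agree on $\Sigma$, hence everywhere. Thus $u$ is rigid.

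*Codimension.* The common zero set of two coprime polynomials has codimension at least two. We may therefore discard the points where two different irreducible factors of $\Delta$ vanish. We also discard the points where $K$ is a multiple of $H$, which have codimension $d(d+1)/2-1\ge2$.

Fix an irreducible factor $\Delta'$, and let $l\le5$ be the highest order of a coordinate appearing in it. Discard its common zeros with its partial derivative in one such coordinate. These two polynomials are again coprime.

At the remaining zeros of $\Delta'$, the vector $n$ is a nonzero multiple of the vector $n'$ formed in the same way from $\Delta'$. Fix the coordinates of order at most $l$. Then $n'$ is an affine function of the coordinates of order $l+1$, with linear part
$$\Big(\sum_k\sum_{|\iota|=l}\frac{\partial\Delta'}{\partial B_{k,\iota}}\,B_{k,\iota+e_j}\Big)_{j=1}^d .$$
Here $B_{k,\iota}$ is the coordinate for the derivative of $B_k$ with multi-index $\iota$.

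This linear map is onto $\mathbb R^d$. Indeed, if $a$ is orthogonal to its range, then for every $k$,
$$(a^\top\xi)\sum_{|\iota|=l}\frac{\partial\Delta'}{\partial B_{k,\iota}}\,\xi^\iota=0$$
as a polynomial in $\xi$. The second factor is nonzero for some $k$, so $a=0$.

Membership in $W$ confines $n'$ to the eigenspaces of the nonscalar matrix $KH^{-1}$, a finite union of proper subspaces. This removes at least one dimension from each fiber above $\{\Delta'=0\}$. Hence $W$ has codimension at least two. ∎

We can now prove the theorem. Fix a finite Whitney stratification of $W$. Suppose (S) holds and $jB$ is transverse to every stratum on $\mathcal U^\circ$. Then $(jB)^{-1}(W)$ is relatively closed and is a finite union of submanifolds of codimension at least two. Its complement in $\mathcal U^\circ$ is open, dense and connected. By Lemma B.2, (R) holds.

For each $u$, the affine map $\pi\mapsto j(B+w\pi)(u)$ is onto $J$, because $w(u)>0$. By the parametric transversality theorem [12, Ch. 3], $j(B+w\pi)$ is transverse to every stratum for almost every $\pi$. This proves (i).

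For (ii), extend $B$ smoothly to $\mathbb R^d$ and take $w=1$. The same argument shows that transversality at all points of $\mathcal U$ holds on a dense subset of $\mathcal B$.

This subset is also open. Otherwise, for some $B$ in it, there are $B^{(n)}\to B$ and $u_n\to u$ in $\mathcal U$ such that $jB^{(n)}$ is not transverse to one fixed stratum at $u_n$. Then $jB(u)\in W$. Along a subsequence, the tangent spaces of that stratum at $jB^{(n)}(u_n)$ converge to a space $T$. In the limit, $T$ and the range of $D(jB)(u)$ do not span $J$. By Whitney's condition (a), $T$ contains the tangent space of the stratum through $jB(u)$. This contradicts transversality for $B$.

Theorem 3.1(i) gives identification on this open dense set. ∎

### B.3. Proof of Theorem 3.3

The construction uses Riemann invariants, as in [16]. These need not form a global chart, so we localize near the boundary.

Choose a compact convex neighborhood $\mathcal V$ of $\mathcal U$ near which $H>0$ and $H^{-1}K$ has simple eigenvalues. By simple connectedness, the frame $r_1,r_2$ is defined on a neighborhood of all of $\mathcal V$.

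Neither field has a complete orbit in $\mathcal V$. Otherwise the Poincaré–Bendixson theorem would give a zero or a closed orbit, and a closed orbit encloses a zero. We use the following result [7, Theorem 6.4.1]: if a compact set contains no complete orbit of a smooth vector field $r$, then $r^\top\nabla f=g$ has a smooth solution on that set for every smooth $g$.

Taking $g=-\operatorname{div}r$ makes $e^fr$ divergence free, hence a rotated gradient. We obtain smooth functions $\rho_1,\rho_2$ on $\mathcal V^\circ$, without critical points, such that $\partial_2\rho_1=\partial_1\rho_2=0$. The map $\rho=(\rho_1,\rho_2)$ is a local diffeomorphism.

Let $c=\max_{\mathcal U}\rho_1$, and let $\Lambda$ be a component of $\{\rho_1=c\}$ that meets $\mathcal U$. The function $\rho_2$ is strictly monotone along $\Lambda$. So $\Lambda$ is an open arc on which $\rho$ is injective. The compact set $\Lambda\cap\mathcal U$ lies in the interior of a compact subarc.

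For small $\delta$, a compact set $N$ containing this subarc is mapped diffeomorphically by $\rho$ onto a rectangle $[c-\delta,c+\delta]\times I$, where $I$ is the range of $\rho_2$ on the subarc. The endpoints of the subarc lie outside $\mathcal U$. After decreasing $\delta$, the only side of $N$ that can meet $\mathcal U$ is therefore $\{\rho_1=c-\delta\}$. Choose a point of $\mathcal U^\circ$ in the interior of $N$, with coordinates $(t_*,s_*)$.

In the coordinates $(t,s)=\rho$, system (B.2) reads
$$\frac{\partial\sigma_1}{\partial s}=a_1(\sigma_2-\sigma_1),\qquad\frac{\partial\sigma_2}{\partial t}=a_2(\sigma_1-\sigma_2),$$
with smooth coefficients $a_1,a_2$. Let $g$ be any smooth function supported in a small interval around $t_*$, and impose
$$\sigma_1(t,s_*)=g(t),\qquad\sigma_2(c-\delta,s)=0 .$$
Picard iteration gives a unique smooth solution of this linear Goursat problem. The solution vanishes to the left of the support of $g$. Its extension by zero outside $N$ is therefore a smooth solution of (B.2) near $\mathcal U$.

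Define a matrix field $M$ by $Mr_i=\sigma_ir_i$. For $d=2$, system (B.2) says exactly that the rows of $M$ are curl free. So $M=DR$ for a smooth map $R$ on a convex neighborhood of $\mathcal U$. The bilinear forms $HM$ and $KM$ are diagonal in the frame, so $R$ solves (2.2).

The function $g$ can be read off from $DR$ on $\mathcal U$. Hence the solutions form an infinite-dimensional space, whereas the homotheties form a three-dimensional one. Theorem 2.3(ii) and the uniqueness in Theorem 2.1(ii) show that the reference is not identified.

Finally, let $\mathcal U$ be a disc and $S=\mathrm{id}+tR$ with $|t|$ small. Then $S(\mathcal U)$ is convex, because its boundary is $C^2$-close to a circle. Choose the functions $g_z$ of Section A.3 affine in $z$, and define
$$\tilde\Phi_z(S(u))=S(u)^\top\nabla\Phi_z(u)-g_z(u).$$
These potentials are smooth and affine in $z$. At $S(u)$ their gradient is $\nabla\Phi_z(u)$, and their Hessian $D^2\Phi_z\,(DS)^{-1}$ is positive definite. So (N), (L) and (S) hold. ∎

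## Appendix C. Proof for Section 4

*A feasible point.* Since $\mathcal U$ is compact, the function $\psi$ of (A.1) is jointly convex and Lipschitz. Let $v_i$ maximize $u^\top y_i-\Phi_{z^{k(i)}}(u)$ over $\mathcal U$. Then $(-B_1(v_i),\dots,-B_q(v_i),v_i)$ is a subgradient of $\psi$ at atom $i$.

By (F3) and Skorokhod's representation theorem [2], the law of $(y_i,v_i)$ under $\hat P_0$ converges to that of $(Y_0,U)$. Consequently,
$$\bar v:=\sum_{k(i)=0}p_iv_i\to\mathrm EU,\qquad\hat c:=\sum_{k(i)=0}p_i(v_i-\bar v)^\top y_i\to\mathrm E[(U-\mathrm EU)^\top Y_0].$$
The last limit is positive, because $\nabla B_0$ is strictly monotone.

For large $L$, the values and subgradients of $(\psi(z,y)-\bar v^\top y)/\hat c$ are therefore eventually feasible. Their objective value tends to zero, by (A.2) and the fact that $\mathrm EY_z$ is affine in $z$. The objective is unchanged when a constant is added to all $\psi_i$, and the feasible set is compact modulo such constants. So a solution exists.

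*Limits of solutions.* Given a solution, define
$$\hat f(z,y)=\max_i\{\psi_i+u_i^\top(y-y_i)-b_i^\top(z-z^{k(i)})\}.$$
At atom $i$ this convex function has value $\psi_i$ and subgradient $(-b_i,u_i)$. The functions $\hat f$ are uniformly Lipschitz. After subtracting constants, every subsequence has a further subsequence that converges locally uniformly to a convex function $f$. Comparison with the feasible point gives
$$\mathrm E\Big[\sum_{k=1}^m\alpha_kf(z^k,Y_{z^k})-f(0,Y_0)\Big]\le0 .$$
By (2.1) and convexity, the integrand is nonnegative. It therefore vanishes a.s.

It follows that any affine function supporting $f$ at $(0,Y_0)$ also touches $f$ at every $(z^k,Y_{z^k})$. By (C),
$$\nabla_yf(0,Y_0)=\nabla_yf(z^k,Y_{z^k})\quad\text{a.s.},\qquad k=1,\dots,m .$$
So $S=\nabla_yf(0,\nabla B_0(\cdot))$ lies in the cone $\mathcal C$ of the design $\{z^0,\dots,z^m\}$. That design satisfies (D) and leads to the same system (2.2). By Theorem 3.1(i), $S$ is a homothety.

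By (F3) again, the law of $(y_i,u_i)$ under $\hat P_0$ converges along the subsequence to that of $(Y_0,S(U))$. All variables are bounded, so the equality constraints pass to the limit:
$$\mathrm ES(U)=0,\qquad\mathrm E[S(U)^\top Y_0]=1 .$$
These force $S(U)=U^*$. The limit is the same for every subsequence, which proves Theorem 4.1. ∎
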